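\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\DF}{\mathcal{D}}
\newcommand{\HF}{\mathcal{H}}
\newcommand{\Dr}{\breve{D}}
\newcommand{\ups}{\upsilon}
\newcommand{\ka}{\varkappa}
\newcommand{\T}{\top}
\newcommand{\Cka}{\ensuremath{\boldsymbol{(\varkappa)}}}
\newcommand{\Cuk}{\ensuremath{\boldsymbol{(\upsilon\varkappa)}}}
\newcommand{\Cloc}{\ensuremath{\boldsymbol{(\mathcal{L}_0)}}}
\newcommand{\Cglob}{\ensuremath{\boldsymbol{(\mathcal{L}r_\infty)}}}
\newcommand{\bias}{\ensuremath{\boldsymbol{(bias)}}}
\newcommand{\biasp}{\ensuremath{\boldsymbol{(bias')}}}
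\DeclareMathOperator*{\argmax}{argmax}

\title{A short proof of a result on the bias of\\ sieve profile estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of \citet{A14} on the bias of
sieve profile estimators. The proof rests on one scalar mean value identity and
on the description of the profile Hessian as a minimum. It yields smaller
constants and does not use the identifiability condition.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62F10. Secondary 62H12.

\section{Introduction}

Let $f=\mathbb{E}\mathcal{L}:\R^p\times l^2\to\R$ be an expected contrast
functional and let $\ups^*=(\theta^*,\eta^*)$ be its maximizer. The parameter of
interest is $\theta^*=\Pi_\theta\ups^*\in\R^p$. A sieve retains only the first
$m$ coordinates of the nuisance parameter $\eta$. With $p^*=p+m$ we therefore
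split a point as $\ups=(u,\ka)\in\R^{p^*}\times l^2$, and in particular
$\ups^*=(u^*,\ka^*)$. The sieve profile estimator aims at
\[
  \theta_m^*=\Pi_\theta\ups_m^*,\qquad
  \ups_m^*\in\argmax_{u\in\R^{p^*}}f(u,0),
\]
rather than at $\theta^*$. The same splitting divides the negative Hessian into
blocks,
\[
  \DF^2(\ups)=-\nabla^2f(\ups)=
  \begin{pmatrix}\DF_m^2(\ups)&A_m(\ups)\\ A_m(\ups)^\T&\HF_m^2(\ups)\end{pmatrix},
\]
and the profile Hessians of the full and of the sieve problem are the
$p\times p$ matrices
\[
  \Dr^2(\ups)=\bigl(\Pi_\theta\DF^{-2}(\ups)\Pi_\theta^\T\bigr)^{-1},\qquad
  \Dr_m^2(\ups)=\bigl(\Pi_\theta\DF_m^{-2}(\ups)\Pi_\theta^\T\bigr)^{-1}.
\]
An omitted argument stands for $\ups^*$, and the argument $\ups_m^*$ stands for
$(\ups_m^*,0)$.

To pass from the sieve problem to the full one, the finite sample theory of
\citet{AS14} requires the following two properties.
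\begin{description}
\item[\bias] For a suitable function $\hat\alpha$,
\[
  \|\Dr_m(\theta_m^*-\theta^*)\|\le\hat\alpha(m).
\]
\item[\biasp] In spectral norm, as $m\to\infty$,
\[
  \|I-\Dr_m^{-1}\Dr^2\Dr_m^{-1}\|\to0,\qquad
  \|I-\Dr_m(\ups_m^*)^{-1}\Dr_m^2\Dr_m(\ups_m^*)^{-1}\|\to0 .
\]
\end{description}
Theorem~2.1 of \citet{A14} derives both from conditions on $f$ that are recalled
below, with
\begin{equation}\label{eq:old}
  \hat\alpha(m)=\sqrt{\frac{1+\rho^2}{1-\rho^2}}\,
  \bigl(\alpha(m)+\tau(m)+2\delta(2r^*)r^*\bigr),
\end{equation}
where $\rho\in[0,1)$ is an identifiability constant. That proof consists of four
lemmas. The first localizes $\ups_m^*$. The second linearizes the gradient and
passes to $\theta$ through the identifiability condition. The last two are
separate perturbation calculations for inverses of block operators.

We keep from \citet{A14} the idea of comparing both maximizers with the
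truncated point $(u^*,0)$, and with it the localization. The linearization
becomes a single scalar identity, obtained by testing the first order conditions
against the error, as in the lemma of \citet{C64} for Galerkin methods. The
identifiability step and both perturbation calculations disappear. The reason is
that a profile Hessian is a minimum over the nuisance parameter, and minima
preserve inequalities. This minimum formula is the classical description of a
Schur complement, or shorted operator; see \citet{AT75}. Its combination with a
strengthened Cauchy--Schwarz inequality is familiar from multilevel methods; see
\citet{EV91}. None of these tools is new, and we prove what we use.

Among later results, \citet[Section~2]{S25} expands the bias of a partial
optimizer in finite dimension, under strong convexity and bounds on third
derivatives. \citet{LSM25} obtain convergence of sieve efficient information
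matrices in i.i.d.\ likelihood models from convergence of the scores. Neither set
of assumptions is available here.

\section{Main result}

The two conditions of \citet{A14} on the discarded coordinates are as follows.
\begin{description}
\item[\Cka] There are $C>0$, $\alpha(m)\to0$ and $\tau(m)\to0$ such that
$\|\HF_m\ka^*\|^2\le Cm$ and, for all $\lambda\in[0,1]$,
\begin{gather}
  \|\DF_m^{-1}A_m\ka^*\|\le\alpha(m),\qquad
  \bigl\|\DF_m^{-1}\bigl(A_m(u^*,\lambda\ka^*)-A_m\bigr)\ka^*\bigr\|\le\tau(m),
  \label{eq:cross}\\
  \bigl|{\ka^*}^\T\bigl(\HF_m^2(u^*,\lambda\ka^*)-\HF_m^2\bigr)\ka^*\bigr|
  \le C^2m. \label{eq:tail}
\end{gather}
\item[\Cuk] There is $\beta(m)\to0$ with
$\|\HF_m^{-1}A_m^\T\DF_m^{-1}\|\le\beta(m)$.
\end{description}
Section~\ref{sec:cond} contains the standing assumptions, the local condition
\Cloc{} with its modulus $\delta$, and the global condition \Cglob{} with its
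constants $b$ and $r_0$.

\begin{theorem}\label{thm:main}
Assume \Cka, \Cuk, \Cloc{} and \Cglob, and put
\[
  r_m=2\max\Biggl\{r_0,\ \sqrt{\frac{\|\HF_m\ka^*\|^2+C^2m}{2b}}\Biggr\}.
\]
Then
\begin{align}
  \|\Dr_m(\theta_m^*-\theta^*)\|\le\|\DF_m(\ups_m^*-u^*)\|
    &\le\alpha(m)+\tau(m)+\delta(r_m)r_m, \label{eq:one}\\
  \|I-\Dr_m^{-1}\Dr^2\Dr_m^{-1}\|&\le\beta^2(m), \label{eq:two}\\
  \|I-\Dr_m(\ups_m^*)^{-1}\Dr_m^2\Dr_m(\ups_m^*)^{-1}\|
    &\le\frac{\delta(0)}{1-\delta(0)}\qquad\text{if }\delta(0)<1. \label{eq:three}
\end{align}
If $\delta(r_m)<1$, the right side of \eqref{eq:one} may be replaced by
$(\alpha(m)+\tau(m))/(1-\delta(r_m))$.
\end{theorem}

Each estimate concerns a single $m$ and uses the conditions only for that $m$.
The last assertion shows that the bias tends to zero as soon as
$\limsup\delta(r_m)<1$, whereas \eqref{eq:old} needs $\delta(2r^*)r^*\to0$.
Theorem~2.1 of \citet{A14} follows by comparing radii.

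\begin{corollary}\label{cor:main}
In Theorem~\ref{thm:main} set ${r^*}^2=4C^2m/b$, and let $r_0\le r^*$ and
$C\ge1/7$. Then \bias{} holds with
\[
  \hat\alpha(m)=\alpha(m)+\tau(m)+2\delta(2r^*)r^*,
\]
and hence with \eqref{eq:old}. The first limit in \biasp{} holds. So does the
second if $\delta(0)\to0$ as $m\to\infty$, in particular if $\delta(r^*)\to0$.
\end{corollary}

\begin{proof}
We have $\|\HF_m\ka^*\|^2\le Cm\le7C^2m$, so $r_m\le2r^*$.
\end{proof}

\begin{remark}\label{rem:provisos}
The corollary spells out two provisos that the printed statement in \citet{A14}
omits. One is a normalization of $C$: the radius $r^*$ is defined there with
$C^2$ in the theorem but with $C$ in the lemmas. The other is that $\delta$ tends
to zero. The original proof needs this as well, since it ends with the bound
$\delta(r^*)/(1-2\delta(r^*))$. Section~\ref{sec:ex} shows that the statement
becomes false if either proviso is dropped, although we do not claim that $1/7$
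is the best threshold.
\end{remark}

\begin{remark}
The provisos matter because $f$ may change with $m$, for instance through the
sample size. Suppose instead that $f$ is fixed. Then $\ka^*\to0$, so
$\|\HF_m\ka^*\|^2\le7C^2m$ for large $m$, whatever $C>0$ is. If in addition
$r_0=0$ and $\DF^{-2}$ is bounded, then
\[
  b\,\|\DF((\ups_m^*,0)-\ups^*)\|^2\le f(\ups^*)-f(u^*,0)\to0,
\]
and therefore $\delta(0)\le\|\DF^{-2}\|\,\|\DF^2(\ups_m^*)-\DF^2\|\to0$. In this
case the conclusions of the corollary hold for large $m$ without either proviso.
\end{remark}

\begin{remark}
\citet{A14} asks for \Cloc{} at radii $r\le r^*$, but both \eqref{eq:old} and its
proof involve $\delta(2r^*)$. We use \Cloc{} only up to $r_m\le2r^*$. If $C\ge1$
and $r_0\le r^*/2$, then $r_m\le r^*$, so the smaller range does suffice.
\end{remark}

\section{Application to perturbed quadratic contrasts}\label{sec:ex}

The examples of this section justify Remark~\ref{rem:provisos} and are not needed
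for the proof. Let $p=1$, $C>0$ and $n=Cm/9$. Let all coordinates of $\ups^*$
vanish except $\eta^*_{m+1}=3$. For a smooth $\psi:\R\to[0,2]$ with
$\psi(0)=\psi'(0)=0$ consider
\[
  f(\ups)=n\Bigl\{-\tfrac12\|\ups-\ups^*\|^2
          +\tfrac19\psi(\theta)(\eta_{m+1}-3)^2\Bigr\}.
\]
Here $\DF^2=nI$, and $A_m(\ups)=0$ and $\HF_m^2(\ups)=nI$ whenever $\theta=0$.
Thus \Cka{} and \Cuk{} hold with $\alpha=\tau=\beta=0$, and $\rho=0$. Since
$\frac12-\frac29>\frac14$, condition \Cglob{} holds with $b=1/4$ and $r_0=0$. The
point $\theta_m^*$ maximizes $\psi(\theta)-\theta^2/2$, and
\[
  \delta(r)=\max\bigl\{|\psi''(\theta)|:\ |\theta-\theta_m^*|\le r/\sqrt n\bigr\},
  \qquad 2r^*/\sqrt n=24\sqrt C .
\]

\begin{example}
Take $C=1$ and $\psi(\theta)=\frac18\sin^2\theta$. Then $\theta_m^*=0$,
$\delta\equiv1/4$, $\Dr_m^2=n$ and $\Dr_m^2(\ups_m^*)=3n/4$. Both sides of
\eqref{eq:three} equal $1/3$ for every $m$. So \eqref{eq:three} is sharp, and the
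second limit in \biasp{} fails.
\end{example}

\begin{example}
Take $C\le48^{-2}$ and $\psi(\theta)=\theta\chi(\theta)$, where
$\chi:\R\to[0,1]$ is smooth, equals $1$ on $[1/2,3/2]$ and vanishes outside
$[1/4,2]$. Then $\theta_m^*=1$ and $\delta(2r^*)=0$. The quantity \eqref{eq:old}
is zero, while $\|\Dr_m(\theta_m^*-\theta^*)\|=\sqrt n$.
\end{example}

\appendix
\section{Appendix}

\subsection{The conditions}\label{sec:cond}

The standing assumptions are those implicit in \citet{A14}. The functional $f$ is
twice continuously differentiable with $\nabla f(\ups^*)=0$, a maximizer
$\ups_m^*$ exists, $\DF^2$ is positive definite, and the inverses that occur in
$\Dr^2$ and in \Cuk{} exist. We write all conditions in terms of the blocks of
$-\nabla^2f$, which fixes the signs left loose in that paper. The remaining two
conditions are its variants of those of \citet{S12}.

\begin{description}
\item[\Cloc] For $r\ge0$ and all $u\in\R^{p^*}$ with
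$\|\DF_m(u-\ups_m^*)\|\le r$,
\[
  \|\DF_m^{-1}\DF_m^2(u,0)\DF_m^{-1}-I\|\le\delta(r).
\]
\item[\Cglob] There are $b>0$ and $r_0\ge0$ such that
\[
  f(\ups^*)-f(\ups)\ge b\,\|\DF(\ups-\ups^*)\|^2
  \qquad\text{whenever }\|\DF(\ups-\ups^*)\|>r_0 .
\]
\end{description}

In terms of quadratic forms, the inequality in \Cloc{} reads
\begin{equation}\label{eq:forms}
  (1-\delta(r))\DF_m^2\le\DF_m^2(u,0)\le(1+\delta(r))\DF_m^2 .
\end{equation}
We take for $\delta(r)$ the smallest admissible constant, which depends on $m$
and is nondecreasing in $r$. Nothing is lost, because our bounds increase with
$\delta$. The original proof applies \Cglob{} at all distances above $r^*$, which
is the requirement $r_0\le r^*$ of Corollary~\ref{cor:main}.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:min}
Let $M$ be a symmetric positive definite operator on $\R^p\times\R^m$ or
$\R^p\times l^2$ for which $\breve M=(\Pi_\theta M^{-1}\Pi_\theta^\T)^{-1}$ is
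defined. Then
\[
  \theta^\T\breve M\theta=\min\{\ups^\T M\ups:\ \Pi_\theta\ups=\theta\},
  \qquad\theta\in\R^p .
\]
\end{lemma}

\begin{proof}
The vector $w=M^{-1}\Pi_\theta^\T\breve M\theta$ satisfies $\Pi_\theta w=\theta$.
If $\Pi_\theta z=0$, then $z^\T Mw=0$, and so
$(w+z)^\T M(w+z)=\theta^\T\breve M\theta+z^\T Mz$.
\end{proof}

From now on we omit the argument $m$ of $\alpha$, $\tau$ and $\beta$.

\begin{proof}[Proof of \eqref{eq:one}]
Put $h=u^*-\ups_m^*$ and $R=\|\DF_mh\|=\|\DF(h,0)\|$. The first inequality is
Lemma~\ref{lem:min} with $M=\DF_m^2$. For the second we may assume $R>0$.

The maximality of $\ups_m^*$, Taylor's formula at $\ups^*$ and \eqref{eq:tail}
give, for some $\lambda\in[0,1]$,
\[
  f(\ups^*)-f(\ups_m^*,0)\le f(\ups^*)-f(u^*,0)
  =\tfrac12{\ka^*}^\T\HF_m^2(u^*,\lambda\ka^*)\ka^*\le b\,(r_m/2)^2 .
\]
Since $r_m/2\ge r_0$, condition \Cglob{} places both $(\ups_m^*,0)$ and $(u^*,0)$
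in the ball $\|\DF(\ups-\ups^*)\|\le r_m/2$. Hence $R\le r_m$.

The real function $-h^\T\nabla_uf$ vanishes at $(\ups_m^*,0)$ and at
$(u^*,\ka^*)$. Compute its value at $(u^*,0)$ by the mean value theorem, once
from each of these two points. This gives $s,t\in[0,1]$ with
\[
  h^\T\DF_m^2(\ups_m^*+sh,0)\,h=-h^\T A_m(u^*,t\ka^*)\ka^* .
\]
The left side is at least $(1-\delta(r_m))R^2$ by \eqref{eq:forms}, and the right
side is at most $(\alpha+\tau)R$ by \eqref{eq:cross}. Therefore
\[
  R\le\alpha+\tau+\delta(r_m)R .
\]
Inserting $R\le r_m$ on the right proves \eqref{eq:one}. Solving for $R$ instead
proves the last assertion of the theorem.
\end{proof}

\begin{proof}[Proof of \eqref{eq:two} and \eqref{eq:three}]
We have $\|\DF(u,0)\|=\|\DF_mu\|$ and, by \Cuk,
\[
  \|\DF(u,\ka)\|^2\ge\|\DF_mu\|^2-2\beta\|\DF_mu\|\,\|\HF_m\ka\|+\|\HF_m\ka\|^2
  \ge(1-\beta^2)\|\DF_mu\|^2 .
\]
Minimize over all coordinates other than $\theta$, both in these two relations
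and in \eqref{eq:forms} at $u=\ups_m^*$, $r=0$. Lemma~\ref{lem:min} yields
\[
  (1-\beta^2)\Dr_m^2\le\Dr^2\le\Dr_m^2,\qquad
  (1-\delta(0))\Dr_m^2\le\Dr_m^2(\ups_m^*)\le(1+\delta(0))\Dr_m^2 ,
\]
where the very first inequality is trivial if $\beta\ge1$, and the second chain
assumes $\delta(0)<1$. So the eigenvalues of $\Dr_m^{-1}\Dr^2\Dr_m^{-1}$ lie in
$[1-\beta^2,1]$, and those of $\Dr_m(\ups_m^*)^{-1}\Dr_m^2\Dr_m(\ups_m^*)^{-1}$
lie in $[(1+\delta(0))^{-1},(1-\delta(0))^{-1}]$. Both bounds follow.
\end{proof}

\end{document}
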